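# The site of the simple mode estimate: exact recovery and the number of moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simple estimate of a mode maximizes a kernel density estimate over the observations, so for a spatial process it designates a site. We determine how this site behaves as the sample grows. The field is stationary and $\mathbb R^d$-valued, has a nondegenerate mode, and satisfies a mixing condition and a one-sided smoothness condition on its joint densities. The kernel is smooth and compactly supported, the bandwidth is of order $n^{-a}$ with $a<1/(d+4)$, and the bias either vanishes by symmetry or has an exact order. An explicit exponent $\tau$ then separates two phases. If $\tau<0$, the selected site is almost surely, from some time on, the one whose observation has the highest true density, and it moves about $\log n$ times. If $\tau>0$, it is that site with vanishing probability, and for $d\ge2$ its number of moves is almost surely equivalent to an explicit multiple of $n^{a+1/d}$. The mean number of moves follows this power law in both phases. For independent data and $s$-Hölder densities with a nondegenerate mode, $s>2$, some rule finds the best site with probability tending uniformly to one if and only if $(s-2)(d-2)>4$.

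## 1. Introduction

A mode summarizes a distribution by its most typical value. Its estimation by the maximizer of a kernel density estimate goes back to Parzen (1962). See Romano (1988) for limit laws, Tsybakov (1990) and Arias-Castro et al. (2021) for optimal rates, and Chacón (2020) for a survey. Devroye (1979) proposed maximizing over the observations only. Abraham et al. (2003, 2004) obtained rates and asymptotic normality for this *simple* estimate, and Dasgupta and Kpotufe (2014) studied a nearest neighbour version. Our starting point is the paper [S], which considers its strong consistency for mixing random fields.

These results concern the value of the estimate. The paper [S] also remarks that the simple estimate has a *site*. Its Figure 5 follows this site along growing squares, where it rests for three steps and then wanders. Two questions arise. Is the selected site really the most typical one? How often does it move? Consistency answers neither, since many distant sites carry values close to the mode. We know of no earlier result on these questions, even for independent data.

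We answer both and find a discontinuous transition. Take, for example, a second-order kernel and the usual bandwidth $n^{-1/(d+6)}$. Under the hypotheses of Section 2, in dimension five the site makes of order $n^{16/55}$ moves and is rarely right. In dimension seven it makes about $\log n$ moves and is eventually always right.

The closest earlier counts are those of records (Rényi, 1962), of leader changes among finitely many random walks (Devroye et al., 2013), and of centre changes in online clustering (Lattanzi and Vassilvitskii, 2017). Here the same observations supply both the candidates and their scores. We separate these roles by conditioning on rounded data. A move then becomes a crossing of the Voronoi tessellation of the sample by the maximizer of the kernel estimate.

Section 2 gives the hypotheses, Section 3 the results, Section 4 examples and Section 5 the proofs.

## 2. The site of the simple mode of a spatial process

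Let $(X_{\mathbf i},\mathbf i\in\mathbb Z^N)$ be a strictly stationary $\mathbb R^d$-valued field with marginal density $f$. Distinct sites $\mathbf i_1,\mathbf i_2,\dots$ are observed in any fixed order, and we write $X_j=X_{\mathbf i_j}$. Set
$$f_n(x)=\frac1{nb_n^d}\sum_{j\le n}K\Big(\frac{x-X_j}{b_n}\Big),\qquad b_n=b_1n^{-a},\quad a,b_1>0 .$$
Let $T_n$ be the first index $j\le n$ maximizing $f_n(X_j)$, and $T_n^*$ the first maximizing $f(X_j)$. The simple estimate is $\theta_n=X_{T_n}$, and the most typical observation is $\theta_n^*=X_{T_n^*}$. There is a *move at step $j$* if $T_{j+1}\ne T_j$. Put
$$M_n=\#\{j<n:T_{j+1}\neq T_j\}.$$

Let $\mathcal B(E)$ be the $\sigma$-field generated by $(X_{\mathbf i})_{\mathbf i\in E}$. Let $\rho^*(t)$ be the supremum of the maximal correlations between $\mathcal B(E)$ and $\mathcal B(E')$ over finite sets at distance at least $t$. The strong mixing condition of [S] reads
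$$\alpha(\mathcal B(E),\mathcal B(E'))\le C(\#E+\#E')^{\xi}\,\varphi(\operatorname{dist}(E,E')).\tag{2.1}$$

**H1.** $f$ is continuous, vanishes at infinity and has a unique maximizer $\theta$. Near $\theta$, $\nabla^2f$ exists and is Hölder of some exponent $\nu\in(0,1]$. The matrix $H=-\nabla^2f(\theta)$ is positive definite.

**H2.** $K$ is even, of class $C^3$, compactly supported, and $\int K=1$. If $d=1$, its support is $[-1,1]$ and $K'\ne0$ almost everywhere there.

**H3.** Either $\rho^*(t)<1$ for some $t$, or (2.1) holds with $\varphi$ decreasing faster than every power.

**H4.** There are an open ball $W$ centred at $\theta$ and $\Lambda>0$ with the following property. For each finite $I$, $(X_{\mathbf i})_{\mathbf i\in I}$ has a density. For every $J\subset I$ and all values of the coordinates outside $J$, the restriction of this density to $W^J$ is either identically zero or of the form $e^{-U}$, with $U\in C^2$ and $\nabla^2U\le\Lambda\,\mathrm{Id}$.

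**H5.** One of two cases holds. In the first, $f$ is symmetric about $\theta$ near $\theta$, and we put $p=\infty$. In the second, for an even $p\ge2$, the moments of $K$ of orders $1,\dots,p-1$ vanish, $f$ is $C^{p+2}$ near $\theta$, and
$$\beta=\frac1{p!}\int K(u)\,(u\cdot\nabla)^p\nabla f(\theta)\,du\neq0 .$$

**Remark 2.1.** The fields called strongly mixing in [S] satisfy (2.1) with $\xi=0$ and $\varphi\to0$. For them $\rho^*(t)\to0$ (Bradley, 1993), so H3 holds whatever the rate. A fixed polynomial rate with $\xi>0$ is not covered. Hypothesis H4 is not made in [S]. It holds for every field observed with independent nondegenerate Gaussian white noise (Section 4).

## 3. Main results

Let $\omega_d$ be the volume of the unit ball, and let $e,e'$ be independent and uniform on the unit sphere. For $d\ge2$ define
$$c_d=\frac d2\,\omega_d^{1/d}\,\Gamma\Big(2-\frac1d\Big)\,\mathbb E|e_1-e_1'|,\qquad 
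C_*=\frac{c_d\,f(\theta)^{1+1/d}}{(\det H)^{1/(2d)}}\int|H^{-1/2}\nabla K(u)|\,du .$$
The number $c_d$ is the classical rate at which a line crosses the faces of a Poisson–Voronoi tessellation of unit intensity (see Gilbert, 1962). For instance, $c_2=4/\pi$.

**Theorem 3.1.** *Assume H1–H4, $d\ge2$ and $a<1/(d+4)$. Then*
$$\mathbb P(T_{n+1}\ne T_n)\sim C_*\frac{n^{1/d-1}}{b_n},\qquad \mathbb EM_n\sim\frac{C_*}{a+1/d}\,\frac{n^{1/d}}{b_n}.$$

The mean shows no transition, but the sample paths do. Put
$$\tau_1=(d+2)a-1+\frac2d,\qquad \tau_2=\frac1d-pa,\qquad \tau=\max(\tau_1,\tau_2).$$
The exponents $\tau_1$ and $\tau_2$ compare the noise and the bias of the kernel mode with the spacing $n^{-1/d}$ of the sample.

**Theorem 3.2.** *Assume H1–H5 and $a<1/(d+4)$.*

*(i) If $\tau<0$, then almost surely $T_n=T_n^*$ for all large $n$, and $M_n\sim\log n$.*

*(ii) If $\tau>0$, then $\mathbb P(T_n=T_n^*)\to0$, and almost surely*
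$$M_n\sim\frac{C_*}{a+1/d}\,\frac{n^{1/d}}{b_n}\quad(d\ge2),\qquad M_n\sim\frac{2f(\theta)}{1-a}\,nb_n\quad(d=1).$$

*(iii) If $\tau=0$, then $\limsup\mathbb P(T_n=T_n^*)<1$.*

Thus the estimate finds the most typical site with probability tending to one exactly when $\tau<0$. The constants involve neither the dependence nor the order of observation. We do not obtain the almost sure order of $M_n$ when $\tau=0$ or $a\ge1/(d+4)$.

The same exponent decides whether the site survives the passage from one cube to the next.

**Theorem 3.3.** *Assume H1–H5 and $N\ge2$. Suppose that the first $k^N$ sites form $\{1,\dots,k\}^N$ for every $k$. Then $\mathbb P(T_{(k+1)^N}=T_{k^N})$ tends to $0$ if $\tau>1/N$ and $a\le1/(d+4)$. It tends to $1$ if $\tau<1/N$ and $a<1/(d+4)$.*

Finally, we ask whether another rule could do better. For $s>2$, let $\mathcal F(s,A)$ consist of the densities with $s$-Hölder norm at most $A$ such that, for some $\theta$ and all $x$,
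$$f(\theta)-f(x)\ge A^{-1}\min(|x-\theta|^2,1).$$
For independent observations set
$$\pi_n=\sup_{\widehat T}\inf_{f\in\mathcal F(s,A)}\mathbb P_f(\widehat T=T_n^*),$$
where $\widehat T$ ranges over all rules based on $X_1,\dots,X_n$.

**Theorem 3.4.** *Let $s>2$ and let $A$ be large enough. If $(s-2)(d-2)>4$, then $\pi_n\to1$, and a simple estimate with $a=1/(2s+d)$ achieves this. If $(s-2)(d-2)=4$, then $\limsup\pi_n<1$. If $(s-2)(d-2)<4$, then $\pi_n\to0$.*

## 4. Examples

**Fields.** Independent observations satisfying H1 satisfy H3 and H4.

So does a stationary Gaussian field whose finite covariance matrices have their spectra in a fixed interval $[c,C]\subset(0,\infty)$. Here $\Lambda=1/c$. Moreover $\rho^*(1)<1$, because Gaussian maximal correlations are attained by linear functions (Kolmogorov and Rozanov, 1960).

Next let $X_{\mathbf i}=Y_{\mathbf i}+\gamma Z_{\mathbf i}$, where $\gamma>0$ and the $Z_{\mathbf i}$ are independent standard normal vectors, independent of $Y$. This is the nugget model of geostatistics. It satisfies H4 for every $Y$, since
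$$\nabla^2U=\gamma^{-2}\mathrm{Id}-\gamma^{-4}\operatorname{Cov}(Y_I\mid X_I).$$
Conditioning on $Y$ shows that $X$ inherits H3 from $Y$.

**The usual bandwidth.** For $p=2$ and $a=1/(d+6)$, $\tau$ has the sign of $6-d$. The almost sure orders are as follows.

| $d$ | 1 | 2 | 3 | 4 | 5 | $\ge7$ |
|---|---|---|---|---|---|---|
| $M_n$ | $n^{6/7}$ | $n^{5/8}$ | $n^{4/9}$ | $n^{7/20}$ | $n^{16/55}$ | $\log n$ |

**A normal marginal.** For the standard normal density, $p=\infty$ and $C_*=c_d(2\pi)^{-1/2}\int|\nabla K|$. When $d\ge3$, the growth exponent of $M_n$ jumps from $0$ to $2/(d+2)$ as $a$ crosses $(d-2)/(d(d+2))$.

**Growing squares.** Figure 5 of [S] has $d=1$, $N=2$ and a bandwidth of order $n^{-1/5}$. These values give $\tau=8/5>1/N$. Under our hypotheses, the probability that the site rests from one square to the next therefore tends to zero.

## 5. Proofs

### 5.1. Notation and uniform estimates

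We work with $n$ large and times $n\le j\le j'\le2n$. Write $b=b_n$ and
$$\ell=n^{-1/d},\quad r=(nb^{d+2})^{-1/2},\quad \sigma=(nb^{d+1})^{-1},\quad v=\frac\sigma\ell,\quad m=\frac1{b\ell}=nb^dv .$$
Here $\ell$ is the sample spacing, $r$ the noise in $\nabla f_j$, and $\sigma$ the effect of one observation on $\nabla f_j$. With $t=(j'-j)/n$ and $\lambda=(j'-j)b^d$, we have
$$r\sqrt t=\sigma\sqrt\lambda,\qquad (r/\ell)^2\asymp n^{\tau_1},\qquad b^p/\ell\asymp n^{\tau_2},$$
where $b^\infty=0$. Put $\bar f_j=\mathbb Ef_j$ and $D_j(x,y)=(f_j(x)-f_j(y))/|x-y|$. Let $\mathcal F_j$ be generated by $X_1,\dots,X_j$.

A quantity is *small* if it is $O(n^{-c})$ for some $c>0$, and $o_*(y)$ denotes $y$ times a small quantity. It is *negligible* if it is $O(n^{-D})$ for every $D$. An event holds *with overwhelming probability* (w.o.p.) if its complement has negligible probability. As in random matrix theory, $Z\prec y$ means that $|Z|\le n^\gamma y$ w.o.p. for every $\gamma>0$. Negligible terms are omitted from probability bounds.

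Set $L=n^\varepsilon$ and $w=L\ell$. Exponents in bounds of the form $L^C$ do not depend on $\varepsilon$. We choose $\varepsilon>0$ last, so that $L^C$ times any of the finitely many small quantities that do not involve $\varepsilon$ is still small.

Choose $\delta$ such that $B(\theta,3\delta)\subset W$ and, on this ball, $f$ has the assumed smoothness, $f\ge c$ and $\nabla^2f\le-c\,\mathrm{Id}$. Let $V=\overline B(\theta,\delta)$ and $V'=B(\theta,2\delta)$. We write $\|\cdot\|_V$ for the supremum norm on $V$.

Taylor's formula, applied to $\int K(u)\nabla f(x-bu)\,du$ and to its derivative in $b$, gives on $V$
$$\nabla\bar f_j-\nabla f=O(b^{1+\nu}),\quad \nabla(\bar f_j-\bar f_{j'})=O(tb^{1+\nu}),\quad \nabla^2\bar f_j-\nabla^2f=O(b^\nu).\tag{5.1}$$
Under H5 with $p=\infty$, $\nabla\bar f_j(\theta)=0$. With $p<\infty$, the same expansions give
$$\nabla\bar f_j(\theta)=b_j^p(\beta+O(b)),\qquad \nabla(\bar f_j-\bar f_{j'})(x)=(b_j^p-b_{j'}^p)\big(\beta+O(b+|x-\theta|)\big).\tag{5.2}$$

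**Lemma 5.1.** *If $|g_i|\le1$ and $\sum_{i\le n^2}\mathbb P(g_i(X_i)\ne0)\le\mu$, then*
$$\sum_{i\le n^2}\big(g_i(X_i)-\mathbb Eg_i(X_i)\big)\prec1+\sqrt\mu .$$

*Proof.* Suppose that centred variables $Z_i$ have maximal correlation at most $\rho<1$ between any two disjoint subfamilies. By Utev and Peligrad (2003, Theorem 2.1), for $q\ge2$,
$$\mathbb E\Big|\sum Z_i\Big|^q\le C(q,\rho)\Big\{\sum\mathbb E|Z_i|^q+\Big(\sum\mathbb EZ_i^2\Big)^{q/2}\Big\}.$$
In the first case of H3, apply this to each residue class of sites modulo a large fixed integer.

In the second case, use classes modulo $\lceil n^\gamma\rceil$. Within a class, (2.1) shows that every mixed moment of even order $q$ differs from that of independent copies by a negligible amount. The inequality therefore holds there up to a negligible error. Markov's inequality concludes, since $q$ and $\gamma$ are arbitrary. ∎

By a union bound over a net, the lemma holds uniformly in $j,j'$ and in a bounded parameter $x$, provided the terms are Lipschitz in $x$ with a constant polynomial in $n$.

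**Lemma 5.2.** *Let $a\le1/(d+4)$. Then $\theta_j$ lies w.o.p. in any given neighbourhood of $\theta$, and*
$$\|\nabla(f_j-\bar f_j)\|_V\prec r,\qquad\|\nabla^2(f_j-\bar f_j)\|_V\prec r/b,\tag{5.3}$$
$$\|\nabla(f_{j'}-f_j)-\nabla(\bar f_{j'}-\bar f_j)\|_V\prec r\sqrt t+\sigma,\tag{5.4}$$
$$|\nabla f_j(\theta_j)|\prec\ell,\qquad|\theta_j^*-\theta|\prec\ell .\tag{5.5}$$

*Proof.* Each kernel term is nonzero with probability $O(b^d)$, so Lemma 5.1 gives (5.3). In $\nabla(f_{j'}-f_j)$, a new observation contributes $O(\sigma)$ and an old one $O(\sigma t)$. The two groups fluctuate by $\prec\sigma(1+\sqrt\lambda)$ and $\prec rt$ respectively, which gives (5.4).

We next show that $\|f_j-\bar f_j\|_\infty\prec(nb^d)^{-1/2}$. Partition $\mathbb R^d$ into cubes of side $b$. At most $n$ have probability above $1/n$, and near these a net argument applies. Group the others into at most $n+1$ sets of probability at most $2/n$. Each set contains $\prec1$ observations, which proves the bound at the remaining points. Also $\|\bar f_j-f\|_\infty\to0$ by H1.

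By Lemma 5.1, w.o.p. every ball of radius $y=n^\gamma\ell$ centred in $V$ contains one of $X_1,\dots,X_n$. This proves the localization of $\theta_j$ and the bound for $\theta_j^*$. Finally, compare $\theta_j$ with an observation within $y$ of $\theta_j+2y\nabla f_j(\theta_j)/|\nabla f_j(\theta_j)|$. Maximality gives $|\nabla f_j(\theta_j)|\le Cy\|\nabla^2f_j\|_V$, and $\|\nabla^2f_j\|_V\prec1$. ∎

When $a<1/(d+4)$, the quantities $r/b$, $\ell/b$ and $b^\nu$ are small, and so is $v$ if $d\ge2$. Fix a negative power $\eta$ of $n$ such that they are $O(\eta^2)$. Require the same of those among $(r/\ell)^{\pm1}$ and $(b^p/\ell)^{\pm1}$ that are small in the case considered.

By (5.1) and (5.3), w.o.p. $\nabla^2f_j\le-c\,\mathrm{Id}$ on $V$, and $f_j$ has a critical point $\hat\theta_j$ there with
$$|\hat\theta_j-\theta|\prec\eta^2b,\qquad|\theta_j-\hat\theta_j|\prec\ell .\tag{5.6}$$
Moreover, w.o.p. on $B(\theta,\eta b)$,
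$$\|\nabla^2f_j+H\|\le\eta,\qquad 
\nabla(f_{j+1}-f_j)(x)=\frac{\nabla K((x-X_{j+1})/b_{j+1})}{(j+1)b_{j+1}^{d+1}}+O\Big(\frac{\eta b}n\Big).\tag{5.7}$$
Indeed, the old observations contribute a fluctuation $\prec r/n$ to the increment, and a mean $O(\eta b/n)$ by (5.1).

### 5.2. Consequences of H4

Suppose that the conditional density of $X_i$ given finitely many other observations equals $e^{-U}$ on $W$. For $x\in V'$,
$$1\ge e^{-U(x)}\int_{|y|<\delta}e^{-\nabla U(x)\cdot y-\Lambda\delta^2/2}\,dy\ge c\,e^{-U(x)+\delta|\nabla U(x)|/2}.$$
Consequently,
$$\text{conditional densities are bounded by }C\text{ on }V',\qquad |\nabla U(X_i)|\mathbf 1_{\{X_i\in V'\}}\prec1 .\tag{5.8}$$

Take a countable partition of $\mathbb R^d$ into cells, and $n'\le n^2$. Let $\mathcal G$ be generated by the cells containing $X_1,\dots,X_{n'}$. For a $\mathcal G$-measurable union $R$ of cells, let $\mathcal H_R$ be generated by $\mathcal G$ and those of these observations that lie outside $R$. Given $\mathcal H_R$, let $Q$ be the law making the observations in $R$ independent and uniform in their cells.

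**Lemma 5.3.** *Let $\Omega\in\mathcal F_{n'}$ hold w.o.p. Suppose that on $\Omega$ we have $R\subset V'$, the cells of $R$ have diameter $O(w)$, and $R$ contains at most $L^C$ observations. Then w.o.p. some configuration compatible with $\mathcal H_R$ belongs to $\Omega$ and, uniformly in $E\in\mathcal F_{n'}$,*
$$\mathbb P(E\mid\mathcal H_R)=(1+o_*(1))\,Q(E)+\text{a negligible term}.$$

*Proof.* By (5.8), we may assume that on $\Omega$ the gradient of the joint log-density in each coordinate lying in $R$ is at most $L$. By Markov's inequality, $\mathbb P(\Omega^c\mid\mathcal H_R)$ is negligible w.o.p.

Let $g$ be the conditional density relative to $Q$. For a configuration $x^0\in\Omega$ and any configuration $x$, H4 and Taylor's formula give $g(x)\ge e^{-L^C\ell}g(x^0)$. Integration in $x$ gives $g\le e^{L^C\ell}$ on $\Omega$. Integration in $x^0$ gives $g\ge e^{-L^C\ell}\,\mathbb P(\Omega\mid\mathcal H_R)$ everywhere. ∎

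The next lemma uses an integration by parts familiar from Malliavin calculus.

**Lemma 5.4.** *Let $a\le1/(d+4)$ and $E\in\mathcal F_j$. Let $x,x'$ be $\mathcal F_j$-measurable points which, on $E$, lie in $V$ and satisfy $0<|x-x'|\le Cw$. If $\lambda\ge L$, then for all $y>0$*
$$\mathbb P(E,\ |D_{j'}(x,x')|\le y)\le C\,\mathbb P(E)\frac y{\sigma\sqrt\lambda}.$$
*For $y\ge\sigma$ and any $\lambda\ge0$, the probability is at most $CL\,\mathbb P(E)\,y/(\sigma\sqrt{1+\lambda})$.*

*Proof.* Condition on $\mathcal F_j$ and write $b'=b_{j'}$. Up to an additive constant, $D_{j'}(x,x')$ is $(j'b'^{\,d+1})^{-1}S$, where
$$S=\sum_{j<i\le j'}\psi(X_i),\qquad\psi(z)=\frac{b'}{|x-x'|}\Big\{K\Big(\frac{x-z}{b'}\Big)-K\Big(\frac{x'-z}{b'}\Big)\Big\}.$$
Condition further on the set $J$ of these indices with $X_i\in V'$, and on the other observations. Let $e^{-U}$ be the resulting density on $V'^J$.

Define the vector field $\zeta=(b'^2\nabla\psi(x_i))_{i\in J}$ and put $Z=\operatorname{div}\zeta-\zeta\cdot\nabla U$. The $i$th component of $\zeta$ is $O(b)$, has bounded derivative, and vanishes unless $|x_i-x|\le Cb$. Hence $\mathbb E[\zeta\cdot\nabla g]=-\mathbb E[gZ]$ for Lipschitz $g$. Taking $g=Z$ and integrating by parts once more gives
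$$\mathbb EZ^2=\mathbb E\big[\operatorname{tr}((D\zeta)^2)+\zeta^\top\nabla^2U\,\zeta\big].$$
After removing the further conditioning, H4 and (5.8) give $\mathbb E[Z^2\mid\mathcal F_j]\le C\lambda$.

Let $G=\zeta\cdot\nabla S=\sum|b'\nabla\psi(X_i)|^2$. For an interval $I$, the choice $g=\int_{-\infty}^S\mathbf 1_I$ yields
$$\mathbb E[\mathbf 1_{\{S\in I\}}G\mid\mathcal F_j]\le C|I|\sqrt\lambda .$$
With $e=(x-x')/|x-x'|$, we have $b'\nabla\psi(z)=-\nabla^2K((x-z)/b')e+O(w/b)$, and the error vanishes unless $|z-x|\le Cb$. The matrix $\int(\nabla^2K)^2$ is positive definite, because $K$ is nonzero and compactly supported. Lemma 5.1, used uniformly in $x\in V$, shows that $G\ge c\lambda$ w.o.p. when $\lambda\ge L$. This proves the first bound. The second follows from it, being trivial when $\lambda<L$. ∎

### 5.3. The probability of a move

In this subsection $a<1/(d+4)$. The cells are the cubes of a grid of side $w$, and $n'=2n$. Let $[x]$ be the centre of the cell of $x$.

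Replace each term $K((x-X_i)/b_j)$ of $f_j$ by its $f$-weighted average over the cell of $X_i$, and call the result $\tilde f_j$. The terms of $\nabla(f_j-\tilde f_j)(x)$ are centred, are $O(\sigma w/b)$, and vanish unless $|X_i-x|\le Cb$. Thus $\|\nabla(f_j-\tilde f_j)\|_V\prec rw/b$. By the uniform concavity of $f_j$, a measurable maximizer $\tilde\theta_j$ of $\tilde f_j$ on $V$ satisfies
$$|\tilde\theta_j-\hat\theta_j|=o_*(\ell)\quad\text{w.o.p.}$$
Let $R_j$ be the cube formed by the $3^d$ cells around $\tilde\theta_j$. It is both $\mathcal G$-measurable and $\mathcal F_j$-measurable. By (5.8),
$$\mathbb P(X_i\in R_j)\le CL^d/n\qquad(i>j).\tag{5.9}$$

Let $\Omega$ be the event on which the preceding estimates for $f_j$ and $\tilde f_j$ hold for all $j,j'$, each relation $Z\prec y$ being read as $|Z|\le L^{1/4}y$. We also require that every cell meeting $B(\theta,b)$ contain $jf(\theta)w^d(1+o_*(1))$ of the first $j$ observations. By Lemma 5.1, $\Omega$ holds w.o.p. On $\Omega$ we have $\theta_j\in R_j\subset B(\theta,\eta b)$.

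We apply Lemma 5.3 with $R=R_j$ or $R=R_j\cup R_{j'}$. Fix a compatible configuration in $\Omega$ and call its kernel estimates $f_i^0$. Every compatible configuration satisfies, for $n\le i\le2n$,
$$\|\nabla(f_i-f_i^0)\|_\infty\le L^Cr^2w\le L^C\eta\sigma,\qquad\|\nabla^2(f_i-f_i^0)\|_\infty\le L^Cr^2 .\tag{5.10}$$

**Lemma 5.5.** *Let $\Theta$ be a set of directions with surface measure $|\Theta|$. Given $\mathcal G$, consider the event that two of $X_1,\dots,X_j$ lie in $R_j$, differ in a direction from $\Theta$, and satisfy $|D_j|\le y$. W.o.p. its conditional probability is at most $L^C|\Theta|\,y/\ell$.*

*Proof.* If $\nabla^2g\le-c\,\mathrm{Id}$, then $u\mapsto(g(x+ue)-g(x))/u$ has derivative at most $-c/2$. In polar coordinates around $x\in R_j$, we obtain
$$\operatorname{Leb}\Big\{x'\in R_j:\ |g(x')-g(x)|\le y|x'-x|,\ \frac{x'-x}{|x'-x|}\in\Theta\Big\}\le C|\Theta|\,y\,w^{d-1}.\tag{5.11}$$
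Since $K$ is even, the terms of indices $i$ and $i'$ cancel in $f_j(X_i)-f_j(X_{i'})$. Let $g$ be $f_j$ without these two terms. It does not involve $X_{i'}$, and it is uniformly concave on $V$ by (5.10). Integrate over $X_{i'}$ under $Q$, sum over the at most $L^C$ pairs, and use Lemma 5.3. ∎

Suppose that the site moves at step $j$ between two old observations in $R_j$. Then $D_j(\theta_j,\theta_{j+1})\ge0\ge D_{j+1}(\theta_j,\theta_{j+1})$, so
$$|D_j(\theta_j,\theta_{j+1})|\le\sup_{R_j}|\nabla(f_{j+1}-f_j)|.\tag{5.12}$$

Let $\chi_j=\mathbf 1\{|[X_{j+1}]-\theta|\le C_1b\}$, with $C_1$ large compared with the support of $K$. Call $j$ *active* if $\chi_j=1$ and $X_{j+1}\notin R_j$. If $\chi_j=0$, the kernel term in (5.7) vanishes, and $\theta_{j+1}\in R_j$ on $\Omega$. Hence (5.9), (5.12) and Lemma 5.5 give
$$\mathbb P(\text{move at }j,\ j\text{ not active})\le L^C(1+\eta b/\ell)/n=o_*(m/n).\tag{5.13}$$

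Put $\kappa_j=(jf(\theta)/\sqrt{\det H})^{1/d}$ and
$$v_j=\frac{\kappa_j}{jb_j^{d+1}}H^{-1/2}\nabla K\Big(\frac{\theta-[X_{j+1}]}{b_j}\Big),\qquad p_j=c_d|v_j|\le Cv\chi_j .$$

**Lemma 5.6.** *Let $d\ge2$. W.o.p., for every active $j$,*
$$\mathbb P(\text{move at }j\mid\mathcal G)=p_j+o_*(v).$$
*If $j,j'$ are active and $R_j,R_{j'}$ have no common cell, then also*
$$\mathbb P(\text{moves at }j\text{ and }j'\mid\mathcal G)\le p_jp_{j'}+o_*(v^2).$$

*Proof.* Condition on $\mathcal H_R$. Since $\sigma=o(\ell)$, both $\theta_j$ and $\theta_{j+1}$ are old observations in $R_j$ on $\Omega$.

*Reduction to nearest neighbours.* Let $x^0$ be the critical point of $f_j^0$. Define $\Phi(x^0)=0$ and, elsewhere on $R_j$,
$$\Phi(x)=\kappa_j\sqrt{2(f_j^0(x^0)-f_j^0(x))}\ \frac{H^{1/2}(x-x^0)}{|H^{1/2}(x-x^0)|}.$$
The Hessian bound in (5.7) gives $D\Phi=\kappa_jH^{1/2}(\mathrm{Id}+O(\eta))$ off $x^0$. So $\Phi$ is bi-Lipschitz on the cube $R_j$, and its image contains $B(0,cL)$. In the variable $z=\Phi(x)$, (5.7) and (5.10) give
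$$\kappa_j^2f_j=-\tfrac12|z|^2+g_0(z),\qquad\kappa_j^2f_{j+1}=-\tfrac12|z-v_j|^2+g_1(z),$$
where $g_0$ and $g_1$ are $\gamma$-Lipschitz with $\gamma=L^C\eta v$.

Let $z_i=\Phi(X_i)$ for $i\le j$ with $X_i\in R_j$. Let $E_j$ be the event that $0$ and $v_j$ have different nearest neighbours among the $z_i$. Let $E_j'$ be the event that the bisecting hyperplane of some pair passes within $\gamma$ of $0$ or of $v_j$.

The distance from $0$ to the bisector of $z,z'$ is $\big||z|^2-|z'|^2\big|/(2|z-z'|)$. Thus, off $E_j'$, the functions $g_0,g_1$ do not affect the rankings. On $\Omega\setminus E_j'$, a move therefore occurs exactly on $E_j$. The polar computation of (5.11) gives $Q(E_j')\le L^C\gamma=o_*(v)$.

*Computation of $Q(E_j)$.* Under $Q$ the $z_i$ are independent, with densities $h_i\le CL^{-d}$. The cell counts and the choice of $\kappa_j$ give $\sum h_i=1+o_*(1)$ on $B(0,cL)$. With $S=B(0,|z|)\cup B(v_j,|z'-v_j|)$,
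$$Q(E_j)=\iint_{|z|<|z'|,\ |z'-v_j|<|z-v_j|}\ \sum_{i\ne i'}h_i(z)h_{i'}(z')\prod_{k\ne i,i'}\Big(1-\int_Sh_k\Big)\,dz\,dz'.$$
The part $|z|>\log n$ is negligible, since it requires $B(0,\log n)$ to be empty. On the rest, $|z'|\le|z|+2|v_j|$, so the integrand is $e^{-\omega_d|z|^d}(1+o_*(1))$.

Write $z=qe$ and $z'=q'e'$ in polar coordinates. The constraints become $q<q'$ and
$$(q'-q)(q'+q-2v_j\cdot e')<2q\,v_j\cdot(e'-e).$$
The range $q<\sqrt v$ contributes $O(v^{3/2})$. For $q\ge\sqrt v$, the admissible $q'$ form an interval of length $(v_j\cdot(e'-e))_+(1+O(\sqrt v))$. Hence
$$Q(E_j)=(d\omega_d)^2\,\mathbb E(v_j\cdot(e'-e))_+\int_0^\infty q^{2d-2}e^{-\omega_dq^d}dq+o_*(v)=c_d|v_j|+o_*(v).$$
Lemma 5.3 gives the first assertion. For the second take $R=R_j\cup R_{j'}$. The events $E_j\cup E_j'$ and $E_{j'}\cup E_{j'}'$ involve disjoint sets of observations, so they are independent under $Q$. ∎

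### 5.4. Proofs of the theorems

**Proof of Theorem 3.1.** Since $w/b\to0$, a change of variables gives
$$\mathbb Ep_j\sim C_*\,j^{1/d-1}/b_j.\tag{5.14}$$
Also $\mathbb E\chi_j\le Cb^d$ and $vb^d=m/n$. By Lemma 5.6, (5.9) and (5.13), the probability of a move at $j$ is $\mathbb Ep_j+o_*(m/n)$. This is the first assertion, and summation gives the second. ∎

**Proof of Theorem 3.2(i).** Here $|\nabla f_j(\theta)|\prec r+b^p=O(\eta^2\ell)$. With (5.7), this gives $|\nabla(f_j-f)|\le C\eta w$ on $B(\theta,w)$ w.o.p., and this ball contains $\theta_j$ and $\theta_j^*$.

If $T_j\ne T_j^*$ for some $j\in[n,2n]$, two of the first $2n$ observations therefore lie in this ball and satisfy $|f(X_i)-f(X_{i'})|\le C\eta w|X_i-X_{i'}|$. By (5.8) and the computation of (5.11),
$$\mathbb P(T_j\ne T_j^*\text{ for some }j\in[n,2n])\le Cn^2\eta w^{2d}=C\eta L^{2d}.\tag{5.15}$$
This is summable over dyadic $n$, so almost surely $T_j=T_j^*$ for all large $j$.

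It remains to count the moves of $T_j^*$. Let $n'=\lfloor n^{1+\varepsilon}\rfloor$ and $R=\{f>f(\theta)-w^2\}$. Let $k$ and $k'$ be the numbers of observations in $R$ at times $n$ and $n'$. By Lemma 5.1, w.o.p. $k\asymp L^d$ and $k'/k\sim n^\varepsilon$. The moves of $T^*$ between these times are the records of $f$ among the observations in $R$ numbered $k+1,\dots,k'$.

Apply Lemma 5.3 to the partition $\{R,R^c\}$. Under $Q$, the values of $f$ at these observations are independent with a common continuous law. The record indicators are then independent, the $i$th having mean $1/i$ (Rényi, 1962). By Chernoff's bound, for each $\gamma>0$ the number of moves lies within $(1\pm\gamma)\log(n'/n)$, except with small probability.

Apply the Borel–Cantelli lemma along the iterates of $n\mapsto n'$, use monotonicity between them, and let $\gamma,\varepsilon\to0$. This gives $M_n\sim\log n$ almost surely. ∎

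**Proof of Theorem 3.2(ii).** We distinguish the *noise case* $\tau_1>0$, where $\ell/r$ is small, and the *drift case* $\tau_1\le0<\tau_2$, where $r=O(\ell)$ and $\ell/b^p$ is small.

If $T_n=T_n^*$, (5.5) and the Hessian bound give $|\nabla f_n|\le w$ on $B(\theta,2\ell)$, apart from a negligible event. In the drift case this contradicts (5.2) and (5.3). In the noise case, apply Lemma 5.4 between times $\lceil n/2\rceil$ and $n$, at $\theta$ and a point at distance $\ell$. It bounds the probability by $L^C(\ell+\sigma)/r\to0$.

*Step 1: the sum to be controlled.* Let $d\ge2$. Let $Y_j$ indicate that $j$ is active and that a move occurs at $j$. In the drift case, require also that the direction $e$ of $\theta_{j+1}-\theta_j$ satisfy $|e\cdot\beta|\ge\sqrt\eta$. Then $Y_j$ is $\mathcal F_{j+1}$-measurable.

The excluded directions have measure $O(\sqrt\eta)$. By (5.12) and Lemma 5.5 with $y=C\sigma$, Lemma 5.6 remains true for the events $\{Y_j=1\}$. With (5.13), the expected number of moves in $[n,2n)$ not counted by the $Y_j$ is $o_*(m)$. Also $\sum\mathbb EY_j\le Cm$. We claim that, for $n<n'\le2n$,
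$$\mathbb E\Big(\sum_{n\le j<n',\ j\text{ active}}(Y_j-p_j)\Big)^2=o_*(m^2).\tag{5.16}$$
The diagonal contributes $O(m)$. By (5.8), $\mathbb E\chi_j\chi_{j'}\le Cb^{2d}$ for $j\ne j'$. Lemma 5.6 thus bounds the contribution of pairs with no common cell by $o_*(m^2)$.

Call the remaining pairs $j<j'$ of active steps *close*. Each contributes at most $Y_jY_{j'}+Cv^2$.

*Step 2: close pairs are rare.* We show that their expected number is at most
$$L^C\eta\,(nb^d)^2.\tag{5.17}$$
For a close pair, on $\Omega$, both $|\nabla f_j|$ and $|\nabla f_{j'}|$ are at most $Cw$ on $B(\theta_j,2\ell)$.

In the noise case, apply Lemma 5.4 from time $j+1$, at $\theta_j$ and a point at distance $\ell$. Then use $\mathbb P(\chi_{j'}=1\mid\mathcal F_{j'})\le Cb^d$. The probability that the pair is close is at most $Cb^{2d}Lw/(\sigma\sqrt{1+\lambda})$. The sum over pairs is at most $L^C(nb^d)^2\ell/r$.

In the drift case, (5.2) and (5.4) give $cb^pt\le Cw+L(r+\sigma)\le CL\ell$. Thus $t\le CL\eta^2$, and (5.17) follows again.

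*Step 3: two moves involving different pairs of observations.* Fix a close pair and use $R=R_j\cup R_{j'}$. By (5.10) and (5.12), the two moves force difference quotients of $f_j^0$ and $f_{j'}^0$ to be $O(\sigma)$.

Under $Q$, integrate first over an observation that belongs to the second move only, and then over one belonging to the first. By (5.11), summing over the possible observations gives conditional probability at most $L^Cv^2$. By (5.17), these events and the terms $Cv^2$ contribute at most $L^C\eta m^2$ to (5.16).

*Step 4: two moves between the same two observations.* In this case, on $\Omega$, both $|D_j(\theta_j,\theta_{j+1})|$ and $|D_{j'}(\theta_j,\theta_{j+1})|$ are at most $C\sigma$. We first check that
$$\sqrt{1+\lambda}\le CL\eta m.\tag{5.18}$$
We may assume $\lambda\ge1$, since $\eta m\to\infty$. In the noise case, $\sqrt\lambda\le\sqrt{nb^d}=m\ell/r$, which suffices. In the drift case, (5.2), (5.4) and the restriction on the direction give
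$$c\,b^pt\sqrt\eta\le L(r\sqrt t+\sigma)\le2Lr\sqrt t .$$
Hence $\sqrt\lambda=\sqrt t/(br)\le CLm\ell/(b^p\sqrt\eta)$, which gives (5.18).

Now apply Lemma 5.4 from time $j+1$ at the points $\theta_j,\theta_{j+1}$, followed by (5.8) for $\chi_{j'}$. The probability that $Y_j=Y_{j'}=1$ with the same two observations is at most
$$CL\,\mathbb EY_j\ \frac{b^d}{\sqrt{1+\lambda}}.$$
The sum over the $j'$ allowed by (5.18) is at most $CL^2\eta m\,\mathbb EY_j$. Summing over $j$ gives $CL^2\eta m^2$. This proves (5.16).

*Step 5: conclusion for $d\ge2$.* Each $p_j$ is a function of $X_{j+1}$, so Lemma 5.1 gives $\sum(p_j-\mathbb Ep_j)\prec v\sqrt{nb^d}$. By (5.9), the inactive steps contribute at most $CvL^d$ to the mean of $\sum p_j$. The Chebyshev and Markov inequalities now show that, except with small probability,
$$M_{n'}-M_n=\sum_{n\le j<n'}\mathbb Ep_j+o_*(m).$$
Apply the Borel–Cantelli lemma along $n_k=\lfloor(1+\gamma)^k\rfloor$. Then (5.14), monotonicity of $M_n$ and $\gamma\to0$ give the result.

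*Step 6: dimension one.* Fix $\gamma>0$ and let $u_j=(\theta-X_{j+1})/b_{j+1}$. If $|K'(u_j)|\ge\gamma$, then on $\Omega$, (5.7) gives $|\hat\theta_{j+1}-\hat\theta_j|\ge c\gamma\sigma=c\gamma\ell/b^2$. By (5.6), the site moves.

If $|u_j|>1+\gamma$, the kernel term in (5.7) vanishes. As in (5.13), the expected number of moves at such steps in $[n,2n)$ is at most $L^C(1+\eta nb)=o_*(nb)$.

Lemma 5.1 counts the steps with $|K'(u_j)|\ge\gamma$ and those with $|u_j|\le1+\gamma$. Arguing as in Step 5, almost surely every limit point of $M_n/\sum_{j<n}b_j$ lies between $f(\theta)\operatorname{Leb}\{|K'|\ge\gamma\}$ and $2(1+\gamma)f(\theta)$. Let $\gamma\to0$ and use H2. ∎

**Proof of Theorem 3.2(iii).** If $\tau_1=0$, then $r\asymp\ell$. The first bound of Lemma 5.4, at $\theta$ and a point at distance $\gamma\ell$, gives $\mathbb P(|\hat\theta_n-\theta|\le\gamma\ell)\le C\gamma+o(1)$. If $\tau_1<0=\tau_2$, then (5.2) and (5.3) give $|\hat\theta_n-\theta|\ge c\ell$ w.o.p. In both cases there is $\gamma>0$ such that the $\mathcal G$-measurable event $|\tilde\theta_n-\theta|\ge\gamma\ell$ has probability at least $1/2$ for large $n$.

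Work on this event. If $|\tilde\theta_n-\theta|\ge w/2$, then $T_n\ne T_n^*$ on $\Omega$ by (5.5) and (5.6). Otherwise, take a constant $\gamma'$ much smaller than $\gamma$. The balls of radius $\gamma'\ell$ around $\theta$ and $\tilde\theta_n$ lie in $R_n$. By Lemma 5.3 and the cell counts, both contain one of $X_1,\dots,X_n$ with conditional probability bounded away from zero.

When they do, uniform concavity gives $|\theta_n^*-\theta|\le C\gamma'\ell$ and $|\theta_n-\tilde\theta_n|\le C\gamma'\ell$ on $\Omega$. Hence $T_n\ne T_n^*$. ∎

**Proof of Theorem 3.3.** Take $j=n=k^N$ and $j'=(k+1)^N$, so that $t\asymp n^{-1/N}$. If $T_{j'}=T_n$, (5.5) shows that both $|\nabla f_n|$ and $|\nabla f_{j'}|$ are at most $w$ on $B(\theta_n,2\ell)$, apart from a negligible event.

Suppose $\tau_1>1/N$. Lemma 5.4 bounds the probability of this by $L^C(\ell+\sigma)/(r\sqrt t)$, and $\ell/(r\sqrt t)$ is small. For $d\ge2$ we have $\sigma=O(\ell)$. For $d=1$, $\sigma/(r\sqrt t)=(ntb)^{-1/2}$ is small because $N\ge2$. So the probability tends to zero.

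Suppose $\tau_1\le1/N<\tau_2$. Then $d\ge2$, $r\sqrt t+\sigma=O(\ell)$, and $\ell/(b^pt)$ is small. The two gradient bounds contradict (5.2) and (5.4) w.o.p.

Finally suppose $\tau<1/N$ and $a<1/(d+4)$. Again $d\ge2$. We have w.o.p.
$$\sup_{R_n}|\nabla(f_{j'}-f_n)|\le y:=L^C(r\sqrt t+\sigma+b^pt+\ell t).$$
For $p<\infty$ this follows from (5.2) and (5.4). For $p=\infty$, the function $\nabla(\bar f_{j'}-\bar f_n)$ vanishes at $\theta$, and it is $Ct$-Lipschitz because the two rescaled kernels differ by $O(t)$ in $L^1$. Moreover $R_n\subset B(\theta,CL(r+\ell))$ w.o.p., so the bound holds again.

Since $y=o(\ell)$, we have $\theta_{j'}\in R_n$ w.o.p. A change of site then requires either a new observation in $R_n$ or, as in (5.12), two old ones in $R_n$ with $|D_n|\le y$. By (5.9) and Lemma 5.5, its probability is at most $L^C(t+y/\ell)\to0$. ∎

**Proof of Theorem 3.4.** Let $h=n^{-1/(2s+d)}$. The ratio $h^{s-1}/\ell$ is small, equals $1$, or tends to infinity according as $(s-2)(d-2)$ is greater than, equal to, or less than $4$.

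In the first case take $b_n=h$ and a kernel satisfying H2 whose moments of orders $1,\dots,\lceil s\rceil$ vanish. Then $r+|\nabla\bar f_j(\theta)|=O(h^{s-1})=o_*(\ell)$. The proof of (5.15) used H5 and $\tau<0$ only through such a bound. Its constants are uniform over $\mathcal F(s,A)$, so $\pi_n\to1$.

For the lower bounds we use a local perturbation of the kind standard in minimax mode estimation (Tsybakov, 1990). Take a smooth compactly supported density $g_0$ with unique mode $0$, equal to $g_0(0)-|x|^2/2$ near $0$. Let $\psi$ be smooth, even, compactly supported and equal to $1$ on the unit ball. For $|u|\le h^{s-1}$ set
$$g_u(x)=g_0(x)+u\,x_1\psi(x/h).$$
The perturbation has integral zero, bounded $s$-Hölder norm and Hessian $O(h^{s-2})$. So $g_u\in\mathcal F(s,A)$ for $A$ and $n$ large.

On $B(0,h)$, $g_u$ is a constant minus $|x-x_u|^2/2$, where $x_u=(u,0,\dots,0)$. If some observation lies within $h^{s-1}$ of $x_u$, the best index $T^*(u)$ for $g_u$ is therefore that of the observation nearest to $x_u$.

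Let $P_u$ be the law of the sample. Since $n\int(g_u-g_0)^2=O(1)$ and both densities are bounded below where they differ, the chi-square divergences between $P_u$ and $P_0$ are bounded in both directions. By the Cauchy–Schwarz inequality,
$$P_u(E)^2\le CP_0(E),\qquad P_0(E)^2\le CP_u(E).\tag{5.19}$$

Suppose $h^{s-1}/\ell\to\infty$. Fix $J$ and take $u_k=kh^{s-1}/J$ for $1\le k\le J$. With $P_0$-probability tending to one, each ball $B(x_{u_k},h^{s-1}/(3J))$ contains an observation, and then the indices $T^*(u_k)$ are distinct. For any rule $\widehat T$, some $k$ therefore has $P_0(\widehat T=T^*(u_k))\le1/J+o(1)$. By (5.19), $\limsup\pi_n\le C/\sqrt J$. Let $J\to\infty$.

Suppose $h^{s-1}=\ell$. With $P_0$-probability at least $c>0$, both balls $B(x_{\pm\ell},\ell/2)$ contain observations, and then $T^*(\ell)\ne T^*(-\ell)$. For one of the two values $u=\pm\ell$ we have $P_0(\widehat T\ne T^*(u))\ge c/2$. By (5.19), the probability of error under $P_u$ is bounded away from zero. ∎

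## References

[S] The source paper, on the strong consistency of the simple mode estimate for spatial processes (running title: *Simple mode of a density*).

Abraham, C., Biau, G. and Cadre, B. (2003). Simple estimation of the mode of a multivariate density. *Canad. J. Statist.* 31, 23–34.

Abraham, C., Biau, G. and Cadre, B. (2004). On the asymptotic properties of a simple estimate of the mode. *ESAIM Probab. Stat.* 8, 1–11.

Arias-Castro, E., Qiao, W. and Zheng, L. (2021). Estimation of the global mode of a density: minimaxity, adaptation, and computational complexity. arXiv:2104.07870.

Bradley, R. C. (1993). Equivalent mixing conditions for random fields. *Ann. Probab.* 21, 1921–1926.

Chacón, J. E. (2020). The modal age of statistics. *Int. Stat. Rev.* 88, 122–141.

Dasgupta, S. and Kpotufe, S. (2014). Optimal rates for k-NN density and mode estimation. *Advances in Neural Information Processing Systems*.

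Devroye, L. (1979). Recursive estimation of the mode of a multivariate density. *Canad. J. Statist.* 7, 159–167.

Devroye, L., Lugosi, G. and Neu, G. (2013). Prediction by random-walk perturbation. *Conference on Learning Theory*.

Gilbert, E. N. (1962). Random subdivisions of space into crystals. *Ann. Math. Statist.* 33, 958–972.

Kolmogorov, A. N. and Rozanov, Yu. A. (1960). On strong mixing conditions for stationary Gaussian processes. *Theory Probab. Appl.* 5, 204–208.

Lattanzi, S. and Vassilvitskii, S. (2017). Consistent k-clustering. *International Conference on Machine Learning*.

Parzen, E. (1962). On estimation of a probability density function and mode. *Ann. Math. Statist.* 33, 1065–1076.

Rényi, A. (1962). Théorie des éléments saillants d'une suite d'observations. *Ann. Fac. Sci. Univ. Clermont-Ferrand* 8, 7–13.

Romano, J. P. (1988). On weak convergence and optimality of kernel density estimates of the mode. *Ann. Statist.* 16, 629–647.

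Tsybakov, A. B. (1990). Recursive estimation of the mode of a multivariate distribution. *Probl. Inf. Transm.* 26, 31–37.

Utev, S. and Peligrad, M. (2003). Maximal inequalities and an invariance principle for a class of weakly dependent random variables. *J. Theoret. Probab.* 16, 101–115.
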